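# Asymptotically Shortest Globally Robust Confidence Limits for Regression Slopes

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Consider a linear model in fixed dimension with errors independent of the carriers. Both distributions are unknown, and a proportion of at most $\epsilon$ of the population is arbitrary. We determine asymptotically how close to a slope a confidence limit can come if it must keep its level under all such distributions. We also construct one limit, valid at every sample size, that attains the bound.

For fixed $\epsilon<1/2$ and carriers that put no mass on hyperplanes, this limit is asymptotically optimal at every distribution in the contamination neighborhood simultaneously. At clean normal data its margin tends to $\epsilon(2-\epsilon)/\{2(1-\epsilon)\}$ standard units, less than $2/\pi$ times the maximum bias of any regression equivariant estimate.

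When $\epsilon\to0$ at any rate, the carriers have a finite nonsingular covariance and the errors have finite Fisher information, we find the exact efficiency bound at clean data. It is given by a quadratically penalized optimal transport problem between the carriers and the error score.

## 2 Current state of knowledge

Let $(x_i,y_i)$, $1\le i\le n$, be independent with law $F$ on $\mathbb R^p\times\mathbb R$, where $p$ is fixed. For $0\le\epsilon<1/2$ put

$$\mathcal Q_\epsilon(P)=\{(1-\epsilon)P+\epsilon G: G\text{ arbitrary}\}=\{F:F\ge(1-\epsilon)P\}.$$

Write $r(\theta)=y-x'\theta$, and let $\mathcal M(\theta)$ be the set of laws under which $x$ and $r(\theta)$ are independent. The errors need not be symmetric or centered, so they absorb the intercept and $\theta$ consists of slopes. The slopes compatible with $F$ form the set

$$\Theta_\epsilon(F)=\{\theta: F\in\mathcal Q_\epsilon(P)\text{ for some }P\in\mathcal M(\theta)\}.$$

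### 2.1 Robust Point Estimation

For fixed $\epsilon$, estimates are compared by their maximum bias. He and Simpson (1993) bounded it from below, and the projection estimates of Maronna and Yohai (1993) come within a factor of about two. For small $\epsilon$, the classical optimality problem minimizes the variance subject to a two-sided bound on the influence function (Hampel et al., 1986; Rieder, 1994).

### 2.2 Robust Inference

Huber (1968) found minimax confidence limits for location with known scale. For regression with unknown scale, Salibián-Barrera (1998) proposed to bootstrap the variance of a robust estimate and to replace its bias by the maximum bias. He conjectured that the bias itself cannot be estimated. He also asked for the shortest globally robust interval, and for intervals that remain competitive on clean data.

The bootstrap was developed by Salibián-Barrera and Zamar (2002). Fraiman, Yohai and Zamar (2001) minimized the worst-case length among location M-estimates. Adrover, Salibián-Barrera and Zamar (2004) constructed globally robust intervals for location and simple regression.

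More recent work finds the optimal *order* of the length when there may be fewer outliers than allowed for. For a normal mean with known variance, the order at clean data is $(\log n)^{-1/2}$ (Luo and Gao, 2024; see Diakonikolas et al., 2026, for several dimensions). Their two limits use different estimates, each protected on one side only, and ours share this feature. Xie, Gao and Lafferty (2025) obtain the optimal order in regression when only the noise is contaminated.

### 2.3 Related Tools

Horowitz and Manski (1995) studied partial identification under contamination. The condition $\theta\in\Theta_\epsilon(F)$ says that the mixture index of fit for independence of $x$ and $r(\theta)$ is at most $\epsilon$. This index is due to Rudas, Clogg and Lindsay (1994), who gave its bivariate normal value; see also Knott (2005). Our criterion, a quantile of the excess length, follows Armstrong and Kolesár (2018), who treat convex Gaussian models by duality.

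We know of no earlier exact bound for the length of a regression interval with contaminated carriers and unknown carrier and error distributions.

## 3 Objectives

Fix $a\ne0$ in $\mathbb R^p$, $0<\alpha<1/2$ and $\alpha<\gamma<1$. A lower limit $L_n\in[-\infty,\infty]$ is *globally robust* if

$$P_F(L_n\le a'\theta)\ge1-\alpha\quad\text{for all }F\text{ and all }\theta\in\Theta_\epsilon(F).\tag{1}$$

Upper limits are obtained by changing the sign of $a$, and two limits with $\alpha/2$ in place of $\alpha$ give an interval. Conversely, each end of a globally robust interval is a globally robust limit. Our lower bounds therefore apply to all such intervals.

Let $F_0\in\mathcal M(\theta_0)$ be the clean distribution. Under $F_0$, denote the law of $x$ by $K$ and the distribution function of $u=r(\theta_0)$ by $H$. The *margin* of $L_n$ at $F\in\mathcal Q_\epsilon(F_0)$ is

$$q(L_n,F)=\inf\{t:P_F(a'\theta_0-L_n\le t)\ge\gamma\}.$$

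We want to minimize it subject to (1). Put $z=z_{1-\alpha}+z_\gamma>0$, where $z_\gamma=\Phi^{-1}(\gamma)$.

Statements about the margin use one of the following conditions. Coverage uses neither.

- **(A1)** The covariance $\Sigma$ of $x$ is finite and nonsingular. The error has an absolutely continuous density $h$ with $I=E\psi(u)^2<\infty$, where $\psi=-h'/h$.
- **(A2)** $K$ gives probability zero to every hyperplane.

Under (A1) put $\sigma_a=(a'\Sigma^{-1}a/I)^{1/2}$. Then $\sigma_a/\sqrt n$ is the efficient standard error when there are no outliers.

## 4 Significance

We construct a limit $\hat L_n$ that depends only on the data and on $a,\alpha,\gamma,\epsilon$. It has the following properties.

1. It satisfies (1) for every $n$ (Theorem 2).
2. For fixed $\epsilon<1/2$ and under (A2), no globally robust limit has a smaller limiting margin at any $F\in\mathcal Q_\epsilon(F_0)$ (Theorem 3).
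3. For $\epsilon\to0$ at any rate and under (A1), its margin at $F_0$ is asymptotically the smallest possible. This margin is given by (2) below (Theorem 5).

At clean normal data, optimal limits are considerably better than those that add a maximum bias. The table gives the limiting margins in units of $\sigma_a$ (Theorem 4).

| $\epsilon$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.25 | 0.40 |
|---|---|---|---|---|---|---|
| Optimal margin | 0.010 | 0.051 | 0.106 | 0.225 | 0.292 | 0.533 |
| Lower bound on maximum bias | 0.016 | 0.083 | 0.176 | 0.414 | 0.577 | 1.732 |

The results also give the price of robustness. In the setting of item 3, every globally robust limit has an asymptotic margin of at least $z+\epsilon\sqrt n$ efficient standard errors. A margin of the classical order is possible exactly when $n\epsilon^2$ stays bounded.

Finally, the conjecture on the bias is true in the uniform sense, although there are contaminations at which the bias can be estimated consistently (Theorem 6).

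## 5 Approach

Unless stated otherwise, expectations and $L^2$ norms refer to $F_0$, functions are written in the coordinates $(x,u)$, and $\Delta=\theta-\theta_0$.

### 5.1 The Efficiency Bound

Assume (A1) and let $s=(x-Ex)\psi(u)$. Call $\varphi\in L^2$ *doubly centered* if $E[\varphi\mid x]=E[\varphi\mid u]=0$. The influence functions for $a'\theta$ form the set

$$\mathcal F=\{\varphi\text{ doubly centered}:E[\varphi s]=a\}.$$

A lower limit can fail only if the estimate is pushed upwards. This suggests bounding $\varphi$ from above only. For $\zeta,\rho\ge0$ define

$$M(\zeta,\rho)=\inf_{\varphi\in\mathcal F}\{\zeta\|\varphi\|+\rho\operatorname{ess\,sup}\varphi\},\tag{2}$$

with $0\cdot\infty=0$. The optimal margin will be $M(z/\sqrt n,\epsilon)$.

Let $\mathcal C$ be the set of nonnegative $c\in L^2$ with $E[c\mid x]=E[c\mid u]=1$. These are densities of couplings of $K$ and $H$. The substitution $\varphi=b(1-c)$, together with part 1 below, turns (2) into

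$$M(\zeta,\rho)=\inf\{b(\zeta\|c-1\|+\rho): b>0,\ c\in\mathcal C,\ E[cs]=-a/b\}.$$

This is a constrained form of quadratically regularized optimal transport (see Lorenz, Manns and Meyer, 2021). The unregularized transport value is

$$\kappa(\Delta)=\max_{\text{couplings of }K,H}E[\Delta'x\,\psi(u)]=\int_0^1F^{-1}_{\Delta'x}(t)\,F^{-1}_{\psi(u)}(t)\,dt.$$

For example, with standard logistic errors $\kappa(\Delta)$ is half the Gini mean difference of $\Delta'x$.

Let $\Gamma_J=\{i2^{-J}:i\in\mathbb Z,\ |i|\le J2^J\}$. Cutting each coordinate of $(x,u)$ at these points gives nested partitions into right-closed cells. A *step function* is a doubly centered function that, for some $J$, is constant on the cells and vanishes on the null cells.

**Theorem 1** *Assume (A1).*

1. *The infimum in (2) is unchanged if it is restricted to step functions. The function $M$ is finite, continuous and homogeneous of degree one.*
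2. *$M(0,1)=\max\{-a'\Delta:\kappa(\Delta)\le1\}$.*
3. *$M(\zeta,\rho)\ge(\zeta+\rho)\sigma_a$, with equality if $\rho=0$. If $x$ and $u$ are normal, then $M(0,1)=\sigma_a$ and $M(\zeta,\rho)\le(\zeta^{2/3}+\rho^{2/3})^{3/2}\sigma_a$.*

**Proof of Theorem 1:**

1. For doubly centered $\varphi$, let $\varphi_J$ be its conditional expectation given the $J$th partition, set to zero on null cells. It is a step function, $\max\varphi_J\le\operatorname{ess\,sup}\varphi$, and $\varphi_J\to\varphi$ in $L^2$.

   The coordinates of $s$ are doubly centered and $E[ss']=I\Sigma$. Hence $\varphi\mapsto E[\varphi s]$ maps the step functions onto $\mathbb R^p$. Fix step functions $\varphi^{(1)},\dots,\varphi^{(p)}$ that are mapped to the unit vectors. If $\varphi\in\mathcal F$, then $\varphi_J+\sum_i(a-E[\varphi_Js])_i\varphi^{(i)}\in\mathcal F$, and the correction tends to zero uniformly. This proves the first claim.

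   Thus $M$ is an infimum of finite linear functions. On the segment $\zeta+\rho=1$ it is concave and upper semicontinuous, hence continuous. Homogeneity gives the rest.

2. The convex set $\mathcal D=\{E[cs]:c\in\mathcal C\}$ has support function at most $\kappa$. For the reverse inequality take an optimal coupling $\pi$, and put $c_J=\pi(A\times B)/\{K(A)H(B)\}$ on each non-null cell $A\times B$. Then $E[c_J\Delta's]$ is the $\pi$-integral of the product of the cell averages of $\Delta'(x-Ex)$ and $\psi$. It tends to $\kappa(\Delta)$ by $L^2$ martingale convergence.

   For $\Delta\ne0$ both variables are nondegenerate, so $\kappa(\Delta)>0$. Hence $0$ is interior to $\mathcal D$. Now $M(0,1)=\inf\{b>0:-a/b\in\mathcal D\}$ is the gauge of $\mathcal D$ at $-a$. This equals the support function of the polar set $\{\kappa\le1\}$ at $-a$.

3. By the Cauchy–Schwarz inequality, $\|\varphi\|\ge\sigma_a$ on $\mathcal F$, with equality for $\varphi=a'\Sigma^{-1}s/I$. Likewise $\kappa(\Delta)\le(I\Delta'\Sigma\Delta)^{1/2}$, with equality in the normal case. Part 2 then gives $M(0,1)\ge\sigma_a$, again with equality in the normal case. Also $M(\zeta,\rho)\ge\zeta M(1,0)+\rho M(0,1)$.

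   In the normal case, let $c$ be the density of the normal coupling of $a'\Sigma^{-1}x$ and $u$ with correlation $-\tau$, where $0<\tau<1$. Then $\varphi=\sigma_a(1-c)/\tau$ lies in $\mathcal F$, is at most $\sigma_a/\tau$, and has norm $\sigma_a(1-\tau^2)^{-1/2}$. Minimizing over $\tau$ gives the upper bound. ∎

### 5.2 The Confidence Limit

Put

$$\delta=\epsilon+n^{-1/2},\qquad \ell=\log(e+1/\delta),\qquad \eta=\alpha n^{-1/4}/4,\qquad\alpha_n=\alpha-3\eta .$$

As in Bickel (1982), we set aside a small pilot sample, here of size $n_0=\lfloor\sqrt n\rfloor$. Label the other observations $1,\dots,N$, and let $P_N$ be their empirical law. Put

$$k=\lfloor N\epsilon+(N\epsilon/\eta)^{1/2}\rfloor,\qquad m=N-k.$$

Then $k/N\le\epsilon+O(\delta n^{-1/8})$. If $m<2$, set $\hat L_n=-\infty$.

We measure dependence between carriers and residuals by

$$D(P,\theta)=\sup_{v,t_1,t_2}\big|P(v'x\le t_1,\,r(\theta)\le t_2)-P(v'x\le t_1)P(r(\theta)\le t_2)\big|.$$

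A *kernel* $f$ is an array of weights $w_{\xi,t}$ with $\sum|w_{\xi,t}|\le\ell$. It is indexed by $\xi\in(\Gamma_J\cup\{\infty\})^p$ and $t\in\Gamma_J$, where $J=\lceil\log\ell\rceil$. For laws $\mu$ on $\mathbb R^p$ and $\nu$ on $\mathbb R$ define

$$f^{\mu,\nu}(x,r)=\sum w_{\xi,t}\{1(x\le\xi)-\mu(x\le\xi)\}\{1(r\le t)-\nu(r\le t)\}.$$

Note that $|f^{\mu,\nu}|\le\ell$. Expanding the products gives the following stability property.

**(S)** If the distribution functions of $\mu$ and $\nu$ change by at most $\tau$, then $\max f^{\mu,\nu}$ changes by at most $2\ell\tau$, and $\int(f^{\mu,\nu})^2\,d\mu\,d\nu$ changes by at most $6\ell^2\tau$.

**Step 1: the kernel.** Let $\tilde\theta$ minimize $D$ at the empirical law of the pilot sample; this is an estimate of the type of Manski (1983). Let $\tilde K$ and $\tilde H$ be the empirical laws of the pilot carriers and of their residuals at $\tilde\theta$. Put

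$$\tilde h(t)=n_0^{1/4}\{\tilde H(t+n_0^{-1/4})-\tilde H(t)\},\qquad \tilde d(f)=-\sum w_{\xi,t}\,\tilde h(t)\operatorname{Cov}_{\tilde K}(x,1(x\le\xi)).$$

Choose a kernel $f$ that solves the convex program

$$\min\ \frac z{\sqrt n}\|f^{\tilde K,\tilde H}\|_{L^2(\tilde K\otimes\tilde H)}+\epsilon\max f^{\tilde K,\tilde H}\quad\text{subject to}\quad|\tilde d(f)-a|\le n^{-1/20}.\tag{3}$$

Take $f=0$ if the program is infeasible.

**Step 2: the global check.** A value $\theta$ passes if some $S\subset\{1,\dots,N\}$ of size $m$ has an empirical law $P_S$ with

$$D(P_S,\theta)\le d_n:=3\big\{32m^{-1}\log\big(8(m+1)^{p+2}/\eta\big)\big\}^{1/2}.$$

**Step 3: the directed check.** Let $K_N$ and $H_{N,\theta}$ be the empirical laws of the $x_i$ and the $r_i(\theta)$. The matrix $C_{ij}=f^{K_N,H_{N,\theta}}(x_i,r_j(\theta))$ has zero row and column sums. Put

$$T(\theta)=N^{-1}\sum_iC_{ii},\qquad\hat\sigma^2=N^{-2}\sum_{i,j}C_{ij}^2,\qquad\hat b=\max_{i,j}C_{ij}\ge0 .$$

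A value $\theta$ passes if

$$T(\theta)\le\frac km\,\hat b+\frac{z_{1-\alpha_n}\hat\sigma}{\sqrt{m-1}}+\frac\omega N,\qquad\text{where }\omega=\frac{451\,\ell}{\eta\sqrt{\alpha_n}}.\tag{4}$$

Finally,

$$\hat L_n=\inf\{a'\theta:\theta\text{ passes both checks}\},\qquad\inf\emptyset=\infty .$$

All steps are semialgebraic in the data, so the selections can be made measurably. Spending a small part of $\alpha$ on a preliminary region is a device of Berger and Boos (1994).

**Theorem 2**

1. *For every $n$ and $\epsilon$, $\hat L_n$ satisfies (1). When $m\ge2$, each $\theta\in\Theta_\epsilon(F)$ passes the global check with probability at least $1-2\eta$.*
2. *Under (A1) there are constants $\epsilon_0>0$ and $C$ with the following property. With probability tending to one, uniformly in $\epsilon\le\epsilon_0$ and $F\in\mathcal Q_\epsilon(F_0)$, every $\theta$ that passes the global check satisfies $|\Delta|\le C\{\epsilon+(\log n/n)^{1/2}\}$.*

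**Proof of Theorem 2:**

1. Let $F=(1-\epsilon)P+\epsilon G$ with $P\in\mathcal M(\theta)$, and generate the sample with independent labels that mark the outliers. By Chebyshev's inequality, more than $k$ of the $N$ labels are marked with probability at most $\eta$. Condition on the pilot sample and on labels with at most $k$ marks. Let $S$ consist of the first $m$ unmarked indices. These observations are independent with law $P$.

   *Global check.* The sets $\{v'x\le t_1,\ r(\theta)\le t_2\}$, with infinite $t_1,t_2$ allowed, have shatter coefficient at most $(m+1)^{p+2}$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5), the supremum of $|P_S-P|$ over these sets exceeds $\tau$ with probability at most $8(m+1)^{p+2}e^{-m\tau^2/32}$. Since $D(P_S,\theta)$ is at most three times this supremum, the check fails with probability at most $\eta$.

   *Directed check.* Condition further on the observations outside $S$, on the carriers in $S$, and on the unordered residuals in $S$. This fixes $\hat b$ and $\hat\sigma$. The residuals in $S$ are assigned to the carriers by a uniform random permutation. Because the rows and columns of $C$ sum to zero, the conditional mean of $\sum_{i\in S}C_{ii}$ is

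   $$m^{-1}\sum_{i,j\in S}C_{ij}=m^{-1}\sum_{i,j\notin S}C_{ij}\le k^2\hat b/m .$$

   Also $\sum_{i\notin S}C_{ii}\le k\hat b$. Hence $NT(\theta)\le Nk\hat b/m+Z$, where $Z$ is the centered permutation sum.

   Let $\bar C$ be the $S\times S$ submatrix with its own row and column means removed. It again has the form $f^{\mu,\nu}$, so $|\bar C_{ij}|\le\ell$. Moreover

   $$\varsigma^2:=\operatorname{Var}Z=(m-1)^{-1}\sum\bar C_{ij}^2\le N^2\hat\sigma^2/(m-1).$$

   By Theorem 1.1 of Chen and Fang (2015), if $\varsigma>0$ the distribution function of $Z/\varsigma$ differs from $\Phi$ by at most $451\sum|\bar C_{ij}|^3/(m\varsigma^3)\le451\ell/\varsigma$.

   If $\varsigma\ge451\ell/\eta$, it follows that $P(Z>z_{1-\alpha_n}\varsigma)\le\alpha_n+\eta$. Otherwise Chebyshev's inequality gives $P(Z>\omega)\le\alpha_n$. In both cases (4) fails with probability at most $\alpha_n+\eta$. The total error probability is at most $\alpha_n+3\eta=\alpha$.

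2. We first show that, for some $c_1>0$,

   $$D(F_0,\theta)\ge c_1\min(|\Delta|,1).\tag{5}$$

   Since $\Sigma$ is nonsingular and the sphere is compact, there is $c_0>0$ such that every unit vector $v$ has a point $t_1$ with $K(v'x>t_1+c_0)>c_0$ and $K(v'x<t_1-c_0)>c_0$. Fix $t_0$ with $h(t_0)>0$. Take $V=\Delta'x/|\Delta|$, an independent copy $V^*$, and $t_2=t_0-|\Delta|t_1$. Then

   $$\begin{aligned}D(F_0,\theta)&\ge E\big[1(V>t_1\ge V^*)\{H(t_2+|\Delta|V)-H(t_2+|\Delta|V^*)\}\big]\\&\ge c_0^2\{H(t_0+c_0|\Delta|)-H(t_0-c_0|\Delta|)\}.\end{aligned}$$

   Continuity of $h$ gives (5).

   Let $\|\cdot\|_*$ be the supremum norm over intersections of two half-spaces in $\mathbb R^{p+1}$. If $\theta$ passes the global check, then

   $$D(F_0,\theta)\le d_n+3(k/N+\epsilon+\|P_N-F\|_*).$$

   The Vapnik–Chervonenkis inequality bounds the last norm by a multiple of $(\log n/n)^{1/2}$, with probability tending to one uniformly in $F$. Take $\epsilon_0=\min(c_1/12,1/4)$ and apply (5). ∎

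### 5.3 Fixed Contamination

For $F\in\mathcal Q_\epsilon(F_0)$ put $B_\epsilon(F)=a'\theta_0-\inf\{a'\theta:\theta\in\Theta_\epsilon(F)\}$. A globally robust limit has to allow for every compatible slope. The next theorem shows that asymptotically it need allow for nothing else.

**Theorem 3** *Fix $\epsilon<1/2$. Assume (A2), or assume (A1) and $\epsilon\le\epsilon_0$. Let $F\in\mathcal Q_\epsilon(F_0)$.*

1. *$\Theta_\epsilon(F)$ is bounded, uniformly in $F$. The set of values that pass the global check converges to it in probability, in Hausdorff distance.*
2. *Every globally robust limit has $q(L_n,F)\ge B_\epsilon(F)$ for every $n$, and $q(\hat L_n,F)\to B_\epsilon(F)$.*

**Proof of Theorem 3:**

1. We first find $R$, independent of $F$, such that with probability tending to one every passing value has $|\Delta|\le R$. Under (A1) this is Theorem 2, so assume (A2).

   Choose an integer $Q$ with $3Q^{-1/2}<1-2\epsilon$. For $\Delta\ne0$ put $V=\Delta'x/|\Delta|$ and $W=-r(\theta)/|\Delta|=V-u/|\Delta|$. Divide the line into intervals $I_1,\dots,I_Q$, each with $K(V\in I_j)=1/Q$. By (A2) and compactness,

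   $$\sup_{|v|=1,\,t}K(|v'x-t|\le\tau)\to0\quad\text{as }\tau\to0 .$$

   So there is $R$ such that, for $|\Delta|>R$, the variables $V$ and $W$ lie in different intervals with $F_0$-probability at most $Q^{-1/2}$.

   Suppose such a $\theta$ passes with subset $S$. Call $j$ light if $P_S(V\in I_j)\le Q^{-1/2}$. At most $Q^{1/2}$ indices are not light. The set $A=\bigcup_{j\text{ light}}\{V\in I_j,\ W\in I_j\}$ therefore has $F_0(A)\ge1-2Q^{-1/2}$. All such sets belong to one Vapnik–Chervonenkis class, so

   $$P_S(A)\ge P_N(A)-k/N\ge1-2\epsilon-2Q^{-1/2}-o_P(1)$$

   uniformly in $\theta$ and $S$. On the other hand, the check gives

   $$P_S(A)\le\sum_{j\text{ light}}P_S(V\in I_j)P_S(W\in I_j)+4Qd_n\le Q^{-1/2}+o(1).$$

   These bounds are incompatible with probability tending to one. Each point of $\Theta_\epsilon(F)$ passes with probability tending to one, so $\Theta_\epsilon(F)$ also lies within $R$ of $\theta_0$.

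   Next, $P_N\to F$ weakly, almost surely. On that event suppose that, along a subsequence, $\theta_n$ passes with subset $S_n$ and $\theta_n\to\theta$. We have $(m/N)P_{S_n}\le P_N$ and $m/N\to1-\epsilon$. Hence a further subsequence of $P_{S_n}$ converges weakly to a law $P$ with $(1-\epsilon)P\le F$.

   For each $v$, the law of $(v'x,r(\theta_n))$ under $P_{S_n}$ converges to that of $(v'x,r(\theta))$ under $P$. Since $d_n\to0$, this limit is a product. By characteristic functions $P\in\mathcal M(\theta)$, so $\theta\in\Theta_\epsilon(F)$.

   Together with boundedness, this places all passing values within $o_P(1)$ of $\Theta_\epsilon(F)$. Conversely, any fixed finite net of $\Theta_\epsilon(F)$ passes with probability tending to one.

2. If $\theta\in\Theta_\epsilon(F)$ and $t<a'\theta_0-a'\theta$, then

   $$P_F(a'\theta_0-L_n\le t)\le P_F(L_n>a'\theta)\le\alpha<\gamma .$$

   This proves the lower bound. Part 1 gives $a'\theta_0-\hat L_n\le B_\epsilon(F)+o_P(1)$. ∎

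At the normal model the bound is explicit. The overlap computed in the next proof is the value given by Rudas, Clogg and Lindsay (1994). We include a proof that covers arbitrary product measures.

**Theorem 4** *Let $x$ be nonsingular normal and $u$ normal with variance $\sigma^2$. Put $b(\epsilon)=\epsilon(2-\epsilon)/\{2(1-\epsilon)\}$. Then*

$$\Theta_\epsilon(F_0)=\{\theta:\Delta'\Sigma\Delta\le\sigma^2b(\epsilon)^2\},\qquad B_\epsilon(F_0)=b(\epsilon)\sigma_a .$$

*The lower bound $q(L_n,F_0)\ge b(\epsilon)\sigma_a$ holds even if (1) is required only for normal central models with unknown means, covariance and scale.*

**Proof of Theorem 4:** For $\Delta\neq0$ let $\beta=(\Delta'\Sigma\Delta)^{1/2}/\sigma$ and $\tau=\beta/\sqrt{1+\beta^2}$. After separate affine changes of variable, the pair $(\Delta'x,r(\theta))$ has density

$$p(v,w)=\frac{1}{2\pi\sqrt{1+\beta^2}}\exp\{-(v^2+w^2+2\tau vw)/2\}.$$

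Suppose $f_1(v)f_2(w)\le p(v,w)$ almost everywhere, with $f_1,f_2\ge0$. Setting $f_1$ and $f_2$ to zero outside their Lebesgue points makes this hold everywhere. Now

$$(v^2+w^2+2\tau vw)/2\ge(1+\tau)\{(v+w)/2\}^2 .$$

The Prékopa–Leindler inequality says that $f_1(v)f_2(w)\le g((v+w)/2)^2$ implies $\int f_1\int f_2\le(\int g)^2$. Hence

$$\int f_1\int f_2\le\frac1{(1+\tau)\sqrt{1+\beta^2}}=\frac1{\beta+\sqrt{1+\beta^2}}.\tag{6}$$

The right side is at least $1-\epsilon$ exactly when $\beta\le b(\epsilon)$. This proves one inclusion.

Conversely, $v^2+w^2+2\tau vw\le(1+\tau)(v^2+w^2)$. So $p$ dominates the product of two $N(0,1/(1+\tau))$ densities multiplied by the right side of (6). The part of $x$ uncorrelated with $\Delta'x$ is independent of the pair, and we leave its law unchanged. For $\beta\le b(\epsilon)$ this gives a normal $P\in\mathcal M(\theta)$ with $(1-\epsilon)P\le F_0$. The argument for Theorem 3.2 then gives the last claim. ∎

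For comparison we recall the bound of He and Simpson (1993). With centered carriers, the normal models with slopes $\theta_0\pm\Delta$ are at total variation distance $(2/\pi)\arctan\beta$. Their neighborhoods meet when this is at most $\epsilon/(1-\epsilon)$. For $\epsilon>0$, every regression equivariant functional therefore has maximum bias for $a'\theta$ at least

$$\sigma_a\tan\frac{\pi\epsilon}{2(1-\epsilon)}>\frac\pi2\,b(\epsilon)\sigma_a .$$

The left side gives the second row of the table in Section 4.

### 5.4 Vanishing Contamination

When $\epsilon=\epsilon_n\to0$, sampling error and bias may both matter, and the directed check determines the margin.

If $n\epsilon^2\to\infty$, a first-order approximation to a contaminated model is too crude for a lower bound. We need the following exact construction.

**Lemma 1** *Assume (A1). If $\kappa(t)<1$, then $\theta_0+\epsilon t\in\Theta_\epsilon(F_0)$ for all sufficiently small $\epsilon>0$.*

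**Proof of Lemma 1:** Put $V=t'(x-Ex)$. By Kantorovich duality (Villani, 2003, Theorems 1.3 and 2.9), there is a proper lower semicontinuous convex function $A$ whose conjugate $A^*$ satisfies

$$EA(V)+EA^*(\psi(u))=\kappa(t).$$

Choose $\tau>0$ so small that $A_1(v)=A(v)+2\tau v^2$ satisfies $EA_1(V)+EA^*(\psi)<1$. Since $A$ has an affine minorant, $A_1(v)\ge\tau v^2-C$.

The function $\chi=\sqrt h$ is absolutely continuous, with $\chi'=-\psi\chi/2\in L^2(\mathbb R)$. Let $\chi^*\in L^2(\mathbb R)$ be the uncentered Hardy–Littlewood maximal function of $\chi'$. On $\{h>0\}$ put $\Lambda=\chi^*/\chi$. Then $E\Lambda(u)^2<\infty$ and

$$|\chi(w+v)-\chi(w)|\le|v|\Lambda(w)\chi(w).$$

Let $U_\epsilon=\{w:h(w)>0,\ \Lambda(w)\le\epsilon^{-1/2}/2\}$. Because the second moments are finite, both $P(u\notin U_\epsilon)$ and $P(|V|>\epsilon^{-1/2})$ are $o(\epsilon)$. For $w\in U_\epsilon$ define

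$$R_\epsilon(w)=\sup_{|v|\le\epsilon^{-1/2}}\Big\{\frac{\log h(w)-\log h(w+\epsilon v)}\epsilon-A_1(v)\Big\}.$$

Here $\epsilon|v|\Lambda(w)\le1/2$, so the expression in braces is at most

$$4|v|\Lambda(w)-\tau v^2+C\le4\Lambda(w)^2/\tau+C .$$

The first bound shows that large $|v|$ can be ignored for fixed $w$. For bounded $v$ the difference quotient tends uniformly to $v\psi(w)$, for almost every $w$. Hence $\limsup R_\epsilon(w)\le A^*(\psi(w))$. The second bound is integrable, so Fatou's lemma gives

$$\limsup_{\epsilon\to0}E[R_\epsilon(u)1(u\in U_\epsilon)]\le EA^*(\psi).$$

Define the measures

$$\mu(dx)=1(|V|\le\epsilon^{-1/2})e^{-\epsilon A_1(V)}K(dx),\qquad\nu(dw)=1_{U_\epsilon}(w)e^{-\epsilon R_\epsilon(w)}h(w)\,dw .$$

By the definition of $R_\epsilon$, we have $\mu\otimes\nu\le K(dx)\,h(w+\epsilon V)\,dw$. The right side is the $F_0$-law of $(x,u-\epsilon V)$, and $u-\epsilon V$ differs from $r(\theta_0+\epsilon t)$ by a constant. Since $e^{-v}\ge1-v$, the mass of $\mu\otimes\nu$ is at least

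$$1-\epsilon\{EA_1(V)+EA^*(\psi)\}-o(\epsilon),$$

which exceeds $1-\epsilon$ for small $\epsilon$. Normalizing $\mu\otimes\nu$ gives the required central model. ∎

**Theorem 5** *Assume (A1) and let $\epsilon=\epsilon_n\to0$ at any rate. Put $M_n=M(z/\sqrt n,\epsilon_n)$.*

1. *Every sequence of globally robust limits satisfies $\liminf q(L_n,F_0)/M_n\ge1$.*
2. *$q(\hat L_n,F_0)/M_n\to1$.*

**Proof of Theorem 5:** By passing to subsequences we may assume $\sqrt n\,\epsilon\to\rho\in[0,\infty]$. By Theorem 1, $M_n/\delta$ then has a finite positive limit.

**Part 1, $\rho=\infty$.** Here $M_n/\epsilon\to M(0,1)$. If $\kappa(t)<1$, Lemma 1 and the argument for Theorem 3.2 give $q(L_n,F_0)\ge-\epsilon a't$ for large $n$. Now apply Theorem 1.2.

**Part 1, $\rho<\infty$.** Here $\sqrt nM_n\to M(z,\rho)$. Fix $0<\tau<M(z,\rho)$. We first find a least favorable direction. Let $\mathcal K$ be the set of functions

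$$g+A(x)+B(u)+t's+W,$$

where $g,A,B$ are bounded with mean zero, $g\ge-\rho$, $a't=0$, and $W$ has mean zero and $\|W\|<z$. This set is open and convex in the space of mean-zero $L^2$ functions, and it contains $0$. Fix $t_0$ with $a't_0=1$. We claim that $\tau t_0's\in\mathcal K$.

If not, the separation theorem gives a mean-zero $\varphi$ with $E[\varphi\phi]<\tau E[\varphi\,t_0's]$ for all $\phi\in\mathcal K$. Taking $\phi=0$, we may normalize so that $E[\varphi\,t_0's]=1$. The terms $A$, $B$ and $t's$ range over linear spaces, so $\varphi$ is orthogonal to them. Hence $\varphi\in\mathcal F$. Now take the supremum over $W$ and over $g=\rho\{1_U/F_0(U)-1\}$ with $F_0(U)>0$. This gives

$$z\|\varphi\|+\rho\operatorname{ess\,sup}\varphi\le\tau<M(z,\rho),$$

a contradiction.

Consequently there are $g,A,B$ as above and a vector $t$ with $a't=\tau$ such that

$$Y=g+A+B-t's\quad\text{has}\quad\|Y\|<z .$$

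Put $V=t'(x-Ex)$. Under $P_n^*$, let $x$ have law $(1+A/\sqrt n)K$, and let $u+V/\sqrt n$ be independent of $x$ with density $(1+B/\sqrt n)h$. Then $P_n^*\in\mathcal M(\theta_0-t/\sqrt n)$. Put

$$F_n^*=(1-\epsilon)P_n^*+\epsilon\,g_1F_0,$$

where $g_1=1+g/\rho$ if $\rho>0$. If $\rho=0$, then $g=0$ and we take $g_1=1$.

Let $p_n$ and $f_n$ be the densities of $P_n^*$ and $F_n^*$ with respect to $K(dx)\,du$, and let $\chi=\sqrt h$. Translation is continuous in $L^2$, and $\|\chi(\cdot+v)-\chi\|_{L^2(\mathbb R)}\le|v|\,\|\chi'\|_{L^2(\mathbb R)}$. Since $EV^2<\infty$, dominated convergence gives

$$\sqrt n(\sqrt{p_n}-\chi)\to(A+B-t's)\chi/2\quad\text{in }L^2(K(dx)\,du).$$

Next consider

$$\sqrt n\big(\sqrt{f_n}-\sqrt{(1-\epsilon)p_n}\big)=\frac{\sqrt n\,\epsilon g_1h}{\sqrt{f_n}+\sqrt{(1-\epsilon)p_n}},$$

read as zero where $h=0$. On $\{\sqrt{p_n}\ge\chi/2\}$ this is at most $C\chi$, and it tends in $F_0$-probability to $\rho g_1\chi/2$. The complementary set has $F_0$-probability $O(1/n)$. There the square is at most $n\epsilon g_1h$, whose integral is $O(\epsilon)$. Finally, the factor $\sqrt{1-\epsilon}$ contributes $-\rho\chi/2$. Adding the three terms,

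$$\sqrt n(\sqrt{f_n}-\chi)\to Y\chi/2\quad\text{in }L^2 .$$

The log likelihood ratio of the two samples is therefore asymptotically $N(-\|Y\|^2/2,\|Y\|^2)$ under $F_0$ (van der Vaart, 1998, Lemma 25.14). By (1), the event $\{L_n>a'\theta_0-\tau/\sqrt n\}$ has probability at most $\alpha$ under $F_n^*$. By the Neyman–Pearson lemma, its probability under $F_0$ has upper limit at most $\Phi(\|Y\|-z_{1-\alpha})<\gamma$. Thus $q(L_n,F_0)\ge\tau/\sqrt n$ for large $n$. Let $\tau$ increase to $M(z,\rho)$.

**Part 2.** Only the upper bound remains. We have $\ell\to\infty$ and $\ell=O(\log n)$, and $\ell^j\delta^c\to0$ for all $j,c>0$. Also $\|h\|_\infty\le\sqrt I$ and $\int h'^2\le\|h\|_\infty I$. Hence $h$ is Hölder continuous of order $1/2$, and

$$|H(t+v)-H(t)-vh(t)|\le C|v|^{3/2}.\tag{7}$$

*(a) The selected kernel is nearly optimal.* On the pilot sample, $D$ differs from $D(F_0,\cdot)$ by $O_P(n_0^{-1/2})$, uniformly in $\theta$. So (5) gives $\tilde\theta-\theta_0=O_P(n_0^{-1/2})$.

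The functions $\tilde K$, $\tilde H$ and $\xi\mapsto\operatorname{Cov}_{\tilde K}(x,1(x\le\xi))$ then have uniform errors $O_P(n_0^{-1/2})$, because the classes involved are Vapnik–Chervonenkis with square integrable envelopes. It follows from (7) that $\|\tilde h-h\|_\infty=O_P(n^{-1/16})$.

Since $E[\psi(u)1(u\le t)]=-h(t)$,

$$E[f^{K,H}s]=-\sum w_{\xi,t}\,h(t)\operatorname{Cov}(x,1(x\le\xi)).\tag{8}$$

Therefore $\tilde d(f)-E[f^{K,H}s]=O_P(\ell n^{-1/16})$, uniformly over kernels. By (S), replacing $(\tilde K,\tilde H)$ by $(K,H)$ changes the objective in (3) by $o_P(\delta)$, again uniformly.

For large $n$, any fixed step function in $\mathcal F$ equals $f^{K,H}$ for a kernel with fixed weights. That kernel is feasible in (3) with probability tending to one. By Theorem 1.1, the function $\varphi_n=f^{K,H}$ of the selected kernel satisfies

$$\frac z{\sqrt n}\|\varphi_n\|+\epsilon\max\varphi_n\le M_n+o_P(\delta),\qquad E[\varphi_ns]=a+O_P(n^{-1/20}).\tag{9}$$

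Here and below, expectations involving $\varphi_n$ are conditional on the pilot sample.

*(b) Expansion of the statistic.* The function $\delta\mapsto\delta\log(e+1/\delta)$ is increasing, so $\ell\delta\ge n^{-1/2}\log\sqrt n$. By Theorem 2.2 we may therefore restrict attention to $|\Delta|\le\ell\delta$. All remainders below are uniform over this ball.

Put $e_\xi(x)=1(x\le\xi)-K(x\le\xi)$. Then $T(\theta)$ is the weighted sum of the terms

$$P_N\big[e_\xi\{1(u\le t+\Delta'x)-H(t)\}\big]-P_N[e_\xi]\,\{H_{N,\theta}(t)-H(t)\}.$$

The last product is $O_P(\ell\delta^2)$. Consider the increments

$$g=e_\xi\{1(u\le t+\Delta'x)-1(u\le t)\}.$$

They form a class of Vapnik–Chervonenkis type, bounded by one, with $Eg^2\le C\ell\delta$. For such a class with $Eg^2\le\varsigma^2\le1$,

$$E\sup|P_Ng-Eg|\le C\big\{\varsigma\,(\log(e/\varsigma)/N)^{1/2}+\log(e/\varsigma)/N\big\}$$

(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Here this bound is $O(\ell\delta^{3/2})$. By (7),

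$$Eg=h(t)\operatorname{Cov}(x,1(x\le\xi))'\Delta+O((\ell\delta)^{3/2}).$$

Sum these expansions using $\sum|w_{\xi,t}|\le\ell$, (8) and (9). The result is

$$T(\theta)=P_N\varphi_n-a'\Delta+o_P(\delta).\tag{10}$$

*(c) The margin.* The distribution functions $K_N$ and $H_{N,\theta}$ are within $O_P(\ell\delta)$ of $K$ and $H$. By (S),

$$\hat b\le\max\varphi_n+o_P(1),\qquad\hat\sigma=\|\varphi_n\|+o_P(1).$$

Moreover $k/m\le\epsilon+O(\delta^2+\delta n^{-1/8})$, $\omega/N=O(\ell n^{-3/4})$ and $z_{1-\alpha_n}=z_{1-\alpha}+O(n^{-1/4})$. Combining (4) and (10) gives

$$a'\theta_0-\hat L_n\le-P_N\varphi_n+\frac{z_{1-\alpha}}{\sqrt n}\|\varphi_n\|+\epsilon\max\varphi_n+o_P(\delta).$$

By (9), $\|\varphi_n\|$ is bounded away from zero with probability tending to one. Also $|\varphi_n|\le\ell$. The Berry–Esseen theorem, applied given the pilot sample, shows that $\sqrt nP_N\varphi_n/\|\varphi_n\|$ is asymptotically standard normal.

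Fix $\tau>0$. With limiting probability $\Phi(z_\gamma+\tau z)>\gamma$ we have $-P_N\varphi_n\le(z_\gamma+\tau z)\|\varphi_n\|/\sqrt n$. On that event, (9) gives

$$a'\theta_0-\hat L_n\le(1+\tau)M_n+o_P(\delta).$$

Hence $q(\hat L_n,F_0)\le(1+2\tau)M_n$ for large $n$. ∎

### 5.5 Estimating the Bias

Suppose an estimate converges to a functional $T_\infty(F)$. Estimating its bias $a'T_\infty(F)-a'\theta$ is then equivalent to estimating $a'\theta$. Under the conditions of Theorem 3, the set of possible biases can be estimated consistently at every $F$. The next result concerns the bias itself.

**Theorem 6** *Fix $0<\epsilon<1/2$ and let $F_0$ have a Lebesgue density.*

1. *If $F=(1-\epsilon)F_0+\epsilon G$ with $G$ discrete, then $\Theta_\epsilon(F)=\{\theta_0\}$. Any value that passes the global check is then consistent for $\theta_0$.*
2. *Under (A1) there are $\theta_1\in\Theta_\epsilon(F_0)$ with $a'\theta_1\ne a'\theta_0$, and $P_1\in\mathcal M(\theta_1)$ with a density, for which the following holds. For every $n$ and every estimate of $a'\theta$, the supremum over discrete $\epsilon$-contaminations of $F_0$ and $P_1$ of the probability of an error of at least $|a'(\theta_1-\theta_0)|/2$ is at least $1/2$.*

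**Proof of Theorem 6:**

1. Let $P\in\mathcal M(\theta)$ satisfy $(1-\epsilon)P\le F$. The singular part of $P$ is discrete and has mass at most $\epsilon/(1-\epsilon)<1$. In the coordinates $(x,r(\theta))$, $P$ is a product. If it had an atom $(x_0,r_0)$, its restrictions to the null sets $\{x=x_0\}$ and $\{r(\theta)=r_0\}$ would be discrete. Both factors, and hence $P$, would then be discrete, which is impossible.

   So $P$ is absolutely continuous, $P\le F_0$, and therefore $P=F_0$. Both $u$ and $u-\Delta'x$ are then independent of $x$. This makes $\Delta'x$ constant, so $\Delta=0$. Now apply Theorem 3.

2. Since $\Theta_\epsilon$ increases with $\epsilon$, Lemma 1 provides $\theta_1$ and $P_1$ with

   $$F_0=(1-\epsilon)P_1+\epsilon G_1=(1-\epsilon)F_0+\epsilon F_0 .$$

   Replace each contaminating law by the empirical law of $Q$ independent draws from it. After averaging over these draws, both laws of the sample are within $n^2/Q$ of $F_0^{\otimes n}$ in total variation. The two error probabilities thus add to at least $1-2n^2/Q$. Let $Q\to\infty$. ∎

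### 5.6 Challenges

The following questions remain open.

a) The global check searches over subsets. It can be relaxed to $D(P_N,\theta)\le d_n+3k/N$, which needs no such search. The proofs of Theorems 2 and 5 still apply, but the optimality in Theorem 3 is not guaranteed. We do not have a fast method that retains it.

b) The constants $d_n$ and $\omega$ secure coverage at every $n$ but are very conservative in moderate samples. Sharper calibration is needed for practical use.

c) When $\epsilon\to0$, exact optimality is proved at clean data, for each end of the interval and for a chosen $\gamma$. Under contamination we have only the rate in Theorem 2.2. We have not optimized the total length of two-sided intervals when $n\epsilon^2$ is bounded.

d) Except in Theorem 4, the lower bounds concern limits that are valid for all error distributions. Assuming symmetric errors may permit smaller margins and would bring the intercept into the problem. Growing dimension is also not covered.

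## 6 Bibliography

- Adrover, J., Salibián-Barrera, M. and Zamar, R. (2004). Globally robust inference for the location and simple linear regression models. *J. Statist. Plann. Inference*, **119**, 353–375.
- Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, **86**, 655–683.
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, **89**, 1012–1016.
- Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647–671.
- Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. *Bernoulli*, **21**, 335–359.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, **42**, 1564–1597.
- Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.
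- Diakonikolas, I., Gao, C., Kane, D. M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
- Fraiman, R., Yohai, V. J. and Zamar, R. H. (2001). Optimal robust M-estimates of location. *Ann. Statist.*, **29**, 194–223.
- Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions.* Wiley, New York.
- He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.*, **21**, 314–337.
- Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*, **63**, 281–302.
- Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. verw. Geb.*, **10**, 269–278.
- Knott, M. (2005). A measure of independence for a multivariate normal distribution and some connections with factor analysis. *J. Mult. Anal.*, **96**, 374–383.
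- Lorenz, D. A., Manns, P. and Meyer, C. (2021). Quadratically regularized optimal transport. *Appl. Math. Optim.*, **83**, 1919–1949.
- Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
- Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica*, **51**, 305–319.
- Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.*, **21**, 965–990.
- Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer, New York.
- Rudas, T., Clogg, C. C. and Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. *J. Roy. Statist. Soc. B*, **56**, 623–639.
- Salibián-Barrera, M. (1998). On globally robust confidence intervals for regression coefficients. Technical Report 176, Department of Statistics, University of British Columbia.
- Salibián-Barrera, M. and Zamar, R. H. (2002). Bootstrapping robust estimates of regression. *Ann. Statist.*, **30**, 556–582.
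- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Villani, C. (2003). *Topics in Optimal Transportation.* American Mathematical Society, Providence.
- Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.
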